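\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Problem Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}

\title{An Exact Penalty Method with Optimal \(\cO(\epsilon^{-4/3})\) Complexity\\ Using Only Second Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case complexity of the exact \(\ell_2\)-penalty method for nonconvex equality-constrained optimization.
Gollier, Diouane and Orban bound its number of inner iterations by \(\cO(|\log\epsilon|\,\epsilon^{-2})\).
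The best dimension-free bound that we know for any method limited to second derivatives is \(\cO(\epsilon^{-3/2})\).
We give a new step computation that needs \(\cO(\epsilon^{-4/3})\) inner iterations, evaluations and matrix factorizations, with a constant independent of the numbers of variables and constraints.
The bound holds when third derivatives are Lipschitz continuous and the constraints satisfy a local regularity condition that allows rank-deficient Jacobians.
The method evaluates no third derivative and knows no Lipschitz constant.
We also prove that no deterministic method limited to second derivatives has a smaller exponent, even when derivatives of all orders are Lipschitz continuous.
\end{abstract}

\section{Introduction}

We analyze an exact penalty method for the problem
\begin{equation}\label{eq:nlp}
  \underset{x\in\R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\ c(x)=0,
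\end{equation}
in which \(f:\R^n\to\R\) and \(c:\R^n\to\R^m\) are smooth and no convexity is assumed.
The method decreases the nonsmooth function
\[
  \phi_\tau(x)\coloneqq f(x)+\tau\|c(x)\|,
\]
and raises \(\tau\) when the predicted decrease is small compared with the constraint violation.

Our starting point is the method of Gollier, Diouane and Orban \cite{GDO}.
Their main theorem states that, if the penalty parameter stays bounded, an \(\epsilon\)-approximate KKT point is found within \(\cO(|\log\epsilon|\,\epsilon^{-2})\) inner iterations.
Their steps may use the Hessian of the Lagrangian, but the bound draws no benefit from it.
We keep their merit function and request the same kind of information about the problem, while changing the steps and the parameter updates.
Our results are as follows.
\begin{enumerate}
  \item With Lipschitz third derivatives and regular constraints, the method has complexity \(\cO(\epsilon^{-4/3})\) (Theorem~\ref{thm:main}). At the same cost it can deliver second-order stationarity with tolerance \(\cO(\epsilon^{2/3})\) (Corollary~\ref{cor:second}).
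  \item The exponent \(4/3\) is optimal among deterministic methods that use derivatives of order at most two, however smooth the problem is (Theorem~\ref{thm:lower}).
  \item With Lipschitz second derivatives and regular constraints, the same method has complexity \(\cO(\epsilon^{-3/2})\). With Lipschitz first derivatives and no regularity, it has complexity \(\cO(\epsilon^{-2})\).
\end{enumerate}
The first result assumes more than \cite{GDO} does.
Some additional smoothness is unavoidable: with a Lipschitz \(p\)th derivative only, no method beats \(\epsilon^{-(p+1)/p}\), even without constraints \cite{CDHS20}.

The idea behind the new step is simple.
Newton's method converges quickly if the third derivative is small in the norm defined by the regularized Hessian.
When the Hessian changes too fast along a Newton step, two consecutive Hessians reveal a line on which the cubic term of the Taylor expansion dominates.
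That term is odd, so it produces descent on one side, and only the fourth-order remainder limits the length of the move.

Section~\ref{sec:background} collects the facts we need about the constraints.
Section~\ref{sec:algorithm} states the method and Section~\ref{sec:analysis} bounds its complexity.
The new step is constructed in Section~\ref{sec:step}, and the lower bound is proved in Section~\ref{sec:lower}.

\subsection*{Related Work}

Cartis, Gould and Toint \cite{CGT11} and Diouane, Gollier and Orban \cite{DGO} obtain \(\cO(\epsilon^{-2})\) bounds for exact penalty methods with a bounded penalty parameter, so we claim no novelty for that exponent.
Zuo, Lin, Liu and Xu \cite{ZLLX} reach it for a smoothed exact penalty under the regularity condition used here.
Under a condition of the same type, Goyens and Grapiglia \cite{GG} obtain \(\epsilon^{-2}\), up to logarithms, for the quadratic penalty method with a second-order inner solver.

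Among methods that use Hessians, Dimou and O'Neill \cite{DO} attain the \(\cO(\epsilon^{-3/2})\) rate of cubic regularization \cite{NP} for~\eqref{eq:nlp}, assuming Lipschitz Hessians and full-rank Jacobians.
Their bound for a curvature tolerance \(\epsilon_H\) is \(\cO(\epsilon_H^{-3})\).
The exponent \(4/3\) is known for methods that evaluate third-derivative tensors and approximately minimize nonconvex models built from them, both without constraints \cite{BGMST} and for composite functions such as \(\phi_\tau\) \cite{CGT20}.
Doikov and Grapiglia \cite{DG} replace the tensor by finite differences and need \(\cO(n^{1/3}\epsilon^{-4/3})\) second-order evaluations in the unconstrained case.
We are not aware of an earlier dimension-free exponent below \(3/2\) with second derivatives only, even without constraints.
The \(\Omega(\epsilon^{-2})\) barrier of \cite{Barrier} concerns a different model, in which the feasible set is accessed through a proximal oracle.

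Several of our ingredients have precedents.
Nesterov \cite{Nesterov21} showed that second-order methods can exploit third-order smoothness on convex problems.
Measuring third derivatives in the Hessian norm is the idea of self-concordance \cite{NN}.
Turning the failure of a fast method into descent, and trying both signs of a negative curvature direction to cancel the cubic term, appear in Carmon, Duchi, Hinder and Sidford \cite{CDHS17}.
Anandkumar and Ge \cite{AG} descend along directions with a large third derivative, which they find from the tensor.
We also use second-order corrections \cite{Fletcher}, pullbacks to a tangent space as in \cite{ABBC}, and a steering rule in the spirit of \cite{BNW}.

\subsection*{Notation}

The symbol \(\|\cdot\|\) stands for the Euclidean norm and the operator norms it induces.
For \(A\succ0\), we set \(\|u\|_A\coloneqq(u^TAu)^{1/2}\).
The Jacobian of \(c\) is \(J\), and \(D^i\) is the \(i\)th derivative.
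The Lagrangian is \(\cL(x,y)\coloneqq f(x)+y^Tc(x)\), and it is differentiated with respect to \(x\) only.
We drop the argument of \(c\), \(\nabla f\) and \(J\) at the current iterate \(x\).
For a symmetric trilinear form \(\cT\), we abbreviate \(\cT[u,u,u]\) to \(\cT[u]^3\), and \(\cT[u]\) is the matrix \(\cT[u,\cdot,\cdot]\).
One \emph{evaluation} returns \(f\), \(c\), \(\nabla f\) and \(J\) at one point and, on request, \(\nabla^2\cL\) there for one \(y\).
Arithmetic is exact.

\section{Background}\label{sec:background}

For \(\gamma\in(0,1]\), we call \(c\) \emph{\(\gamma\)-regular around \(x\)} if
\begin{equation}\label{eq:regular}
  \|J(z)^Tc(z)\|\geq\gamma\|c(z)\|\quad\text{whenever}\quad\|z-x\|\leq1\ \text{ and }\ \|c(z)\|\leq\gamma.
\end{equation}
In \cite{GDO}, the bound on the penalty parameter is motivated by the Mangasarian--Fromovitz constraint qualification, which for~\eqref{eq:nlp} means that \(J\) has full row rank.
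If it holds at all feasible points, then by compactness one \(\gamma\) serves for all \(x\) in a given bounded set.
Condition~\eqref{eq:regular} is weaker; for instance, it allows repeated constraints.
It has the following known consequences (compare \cite{BI}), which we prove in the form we need.

\begin{proposition}\label{prop:eb}
Let \(c\) be \(\cC^1\) and \(\gamma\)-regular around \(x\).
If \(\|z-x\|\leq1/4\) and \(\|c(z)\|\leq\gamma/8\), there is \(\bar z\) such that \(c(\bar z)=0\), \(\|z-\bar z\|\leq2\|c(z)\|/\gamma\), and every nonzero singular value of \(J(\bar z)\) is at least \(\gamma\).
\end{proposition}
\begin{proof}
Let \(\bar z\) minimize the coercive function \(\|c(\cdot)\|+\frac\gamma2\|\cdot-z\|\).
Comparison with \(z\) gives \(\|c(\bar z)\|\leq\|c(z)\|\) and the distance bound, so \(\|\bar z-x\|\leq1/2\).
If \(c(\bar z)\neq0\), minimality forces the gradient of \(\|c(\cdot)\|\) at \(\bar z\) to have norm at most \(\gamma/2\), contrary to~\eqref{eq:regular}.

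Let \(\varsigma>0\) be a singular value of \(J(\bar z)\), with unit left and right singular vectors \(u\) and \(v\).
At \(\bar z+tv\), we have \(c=t\varsigma u+o(t)\) and \(J^Tc=t\varsigma^2v+o(t)\).
Letting \(t\to0\) in~\eqref{eq:regular} gives \(\varsigma\geq\gamma\).
\end{proof}

\section{Algorithm Description}\label{sec:algorithm}

\subsection{Stopping Tests}

Let \(\epsilon\in(0,1]\).
We seek a pair \((x,y)\) such that
\begin{equation}\label{eq:kkt}
  \|\nabla f(x)+J(x)^Ty\|\leq\epsilon\quad\text{and}\quad\|c(x)\|\leq\epsilon.
\end{equation}
This implies the test of \cite{GDO}, which uses the \(\ell_\infty\)-norm.
Given a fixed \(\epsilon_I\in[0,1]\), we report local infeasibility if
\begin{equation}\label{eq:inf}
  \|c(x)\|>\epsilon\quad\text{and}\quad\|J(x)^Tc(x)\|<\epsilon_I\|c(x)\|.
\end{equation}
The choice \(\epsilon_I=0\) switches this second test off.

\subsection{First-Order and Tangential Steps}

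The \emph{first-order step} \(d\) solves the subproblem of \cite{GDO} with a zero model Hessian,
\begin{equation}\label{eq:sub}
  \underset{s\in\R^n}{\text{minimize}}\ q(s)\coloneqq f(x)+\nabla f^Ts+\tau\|c+Js\|+\tfrac\sigma2\|s\|^2.
\end{equation}
This strongly convex problem reduces to a scalar equation \cite{DGO}.
Its optimality conditions provide a multiplier \(y\), and together with strong convexity they give
\begin{equation}\label{eq:subopt}
  \sigma d=-(\nabla f+J^Ty),\qquad\|y\|\leq\tau,\qquad\xi\coloneqq q(0)-q(d)\geq\tfrac\sigma2\|d\|^2.
\end{equation}

At nearly feasible points we compute a \emph{tangential step} instead.
It depends on a radius \(r\in(0,1]\), which sets the target decrease
\[
  E\coloneqq2^{-24}\epsilon r.
\]
The computation is given in Algorithm~\ref{alg:tangent}.
It reports an integer \(j\geq0\), called its \emph{level}, which measures the work done, and it has one of three outcomes:
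\begin{itemize}
  \item[(S)] a pair \((z,y)\) that satisfies~\eqref{eq:kkt};
  \item[(D)] a point \(z\) with \(\phi_\tau(z)\leq\phi_\tau(x)-2^jE\);
  \item[(F)] failure.
\end{itemize}
The factor \(2^j\) makes a long computation pay for itself, and keeps logarithms out of the final bound.

\subsection{The Exact Penalty Method}

Algorithm~\ref{alg:main} combines the two steps.
An \emph{inner iteration} is one pass through its loop, and an \emph{outer iteration} consists of the passes that share a value of \(\tau\).

\begin{algorithm}[ht]
\caption{Exact Penalty Method.}\label{alg:main}
\begin{algorithmic}[1]
\Require \(x_0\in\R^n\); \(\tau_1\geq1\); \(\epsilon\in(0,1]\); \(\epsilon_I\in[0,1]\).
\State Set \(x\coloneqq x_0\), \(\tau\coloneqq\tau_1\), \(\sigma\coloneqq1\) and \(r\coloneqq1\). If second derivatives are unavailable, set \(r\coloneqq\epsilon\).
\Loop
  \State Compute \(d\), \(y\) and \(\xi\) from~\eqref{eq:sub}, and set \(E\coloneqq2^{-24}\epsilon r\).
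  \State\label{line:kkt} If \((x,y)\) satisfies~\eqref{eq:kkt}, \textbf{stop}.
  \State If \(x\) satisfies~\eqref{eq:inf}, \textbf{stop}.
  \If{\(\tau\|c\|\leq E\) and \(r>\epsilon\)}\Comment{Tangential step.}
    \State Call Algorithm~\ref{alg:tangent}. On (S), \textbf{stop}. On (D), set \(x\coloneqq z\). On (F), set \(r\coloneqq r/2\).
  \ElsIf{\(\tau\|c\|>E\), \(\|J^Tc\|\geq\epsilon_I\|c\|\) and \(\xi<\min(1,\|c\|)\)}\label{line:steer}
    \State Set \(\tau\coloneqq2\tau\).\Comment{New outer iteration.}
  \ElsIf{\(\phi_\tau(x+d)>\phi_\tau(x)-\xi\)}
    \State Set \(\sigma\coloneqq2\sigma\).
  \Else
    \State Set \(x\coloneqq x+d\).\Comment{First-order step.}
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The analysis uses only the decrease in \(\phi_\tau\) achieved by each move.
A new iterate may therefore be replaced by any point with a smaller value of \(\phi_\tau\), for example one produced by the step of \cite{GDO}.

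\section{Convergence Analysis}\label{sec:analysis}

We first bound from below the decrease obtained in the inner loop.
We then control the penalty parameter and add up the work.

\subsection{Convergence of the Inner Loop}

Let \(p\in\{1,2,3\}\).
When \(p=1\), second derivatives are treated as unavailable, so no tangential step is computed.
The constants in the following assumptions do not depend on \(\epsilon\).

\begin{assumption}\label{as:smooth}
The functions \(f\) and \(c\) are \(\cC^p\) on \(\R^n\).
There is \(L\geq1\) such that \(D^if\) and \(D^ic\), \(i=0,\dots,p\), are \(L\)-Lipschitz on the closed unit ball around each iterate.
\end{assumption}

\begin{assumption}\label{as:low}
There is \(\phi_{\rm low}\in\R\) such that \(f+\frac12\tau_1\|c\|\geq\phi_{\rm low}\) at each iterate.
We set \(\Delta\coloneqq\phi_{\tau_1}(x_0)-\phi_{\rm low}\).
\end{assumption}

\begin{assumption}\label{as:regular}
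There is \(\gamma\in(0,1]\), with \(\gamma\geq\epsilon_I\), such that \(c\) is \(\gamma\)-regular around each iterate.
\end{assumption}

Assumption~\ref{as:smooth} holds if \(f\) and \(c\) are \(\cC^{p+1}\) and the iterates stay in a bounded set.
Assumption~\ref{as:low} follows from the corresponding assumption of \cite{GDO} on doubling the initial penalty parameter.
Assumption~\ref{as:regular} is needed only for exponents below \(2\).

\begin{lemma}\label{lem:sigma}
Under Assumption~\ref{as:smooth}, \(\sigma\leq4L\tau\) at every iteration.
\end{lemma}
\begin{proof}
Suppose that \(\sigma\geq L(1+\tau)\).
Then \(\|d\|\leq1\) by~\eqref{eq:subopt}, and Taylor's theorem gives
\[
  \phi_\tau(x+d)\leq f(x)+\nabla f^Td+\tau\|c+Jd\|+\tfrac12L(1+\tau)\|d\|^2\leq q(d)=\phi_\tau(x)-\xi.
\]
Thus \(\sigma\) is doubled only when \(\sigma<2L\tau\), and \(\tau\) never decreases.
\end{proof}

The next result contains all that we need to know about tangential steps.
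It is proved in Section~\ref{sec:step}.

\begin{proposition}\label{prop:step}
Let Assumption~\ref{as:smooth} hold with \(p\in\{2,3\}\), and consider a call to Algorithm~\ref{alg:tangent} made by Algorithm~\ref{alg:main}.
\begin{enumerate}
  \item[(a)] Its level satisfies \(j\leq1+\log_{16}(10L^2/\epsilon)\). It uses at most an absolute constant times \(j+1\) evaluations and matrix factorizations.
  \item[(b)] Let Assumption~\ref{as:regular} hold and \(\tau\leq\bar\tau\). There is \(\theta\in(0,1]\), depending only on \(L\), \(\gamma\) and \(\bar\tau\), such that if \(r\leq\theta\epsilon^{1/p}\), the outcome is (S) or (D). In case (S), moreover,
  \begin{equation}\label{eq:curv}
    v^T\nabla^2\cL(z,y)v\geq-(\epsilon/r)\|v\|^2\quad\text{for all } v\in\ker J(z).
  \end{equation}
\end{enumerate}
\end{proposition}

We call an iteration \emph{successful} if it takes a first-order step or has outcome (D).
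Its \emph{weight} is \(1\) in the first case and \(2^j\) in the second.

\begin{lemma}\label{lem:decrease}
Let Assumption~\ref{as:smooth} hold and \(\tau\leq\bar\tau\) throughout.
Each successful iteration decreases \(\phi_\tau\) by at least \(\delta\) times its weight, where
\begin{enumerate}
  \item[(a)] \(\delta=2^{-24}\epsilon^2/(L\bar\tau)\) in general;
  \item[(b)] \(\delta=2^{-25}\theta\epsilon^{(p+1)/p}/\bar\tau\) if \(p\in\{2,3\}\), Assumption~\ref{as:regular} holds, and \(\epsilon\leq\epsilon_0\coloneqq\min(\gamma,\theta^2/4)\).
\end{enumerate}
In case (b), \(r>\theta\epsilon^{1/p}/2\) at every iteration.
\end{lemma}
\begin{proof}
(a) A tangential step is computed only when \(r>\epsilon\), and then \(E>2^{-24}\epsilon^2\).
A first-order step decreases \(\phi_\tau\) by at least \(\xi\).
If \(\|c\|\leq\epsilon\), the failure of~\eqref{eq:kkt} gives \(\sigma\|d\|>\epsilon\).
Hence \(\xi\geq\epsilon^2/(2\sigma)\geq\epsilon^2/(8L\bar\tau)\) by~\eqref{eq:subopt} and Lemma~\ref{lem:sigma}.
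If \(\|c\|>\epsilon\), then \(\tau\|c\|>E\), and the failure of~\eqref{eq:inf} gives \(\|J^Tc\|\geq\epsilon_I\|c\|\).
As the test on Line~\ref{line:steer} failed, \(\xi\geq\min(1,\|c\|)\geq\epsilon\).

(b) By Proposition~\ref{prop:step}(b), \(r\) is halved only when it exceeds \(\theta\epsilon^{1/p}\).
Therefore \(r>\theta\epsilon^{1/p}/2\geq\epsilon\) and \(E\geq\bar\tau\delta\) at all times.
This settles outcome (D).
It also shows that a first-order step is taken only when \(\tau\|c\|>E\).
At such a step \(\|J^Tc\|\geq\epsilon_I\|c\|\): this follows from~\eqref{eq:regular} if \(\|c\|\leq\epsilon\), and from the failure of~\eqref{eq:inf} otherwise.
Line~\ref{line:steer} then gives \(\xi\geq\min(1,\|c\|)\geq E/\bar\tau\geq\delta\).
\end{proof}

\subsection{Convergence of the Outer Loop}

As in \cite{GDO}, the complexity bound involves an upper bound on \(\tau\).
Our update supplies one whenever the infeasibility test is switched on.

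\begin{lemma}\label{lem:tau}
Let Assumption~\ref{as:smooth} hold and \(\hat\gamma\in(0,1]\).
If \(\|J^Tc\|\geq\hat\gamma\|c\|\) at every iteration that doubles \(\tau\), then \(\tau\leq\max(\tau_1,128L^2/\hat\gamma^2)\) throughout.
If \(\epsilon_I>0\), the hypothesis holds with \(\hat\gamma=\epsilon_I\).
\end{lemma}
\begin{proof}
Consider an iteration that doubles \(\tau\), so that \(c\neq0\).
Put \(u\coloneqq J^Tc/\|J^Tc\|\) and \(t\coloneqq\hat\gamma\min(1,\|c\|)/(8L^2)\).
Then
\[
  \|c-tJu\|^2\leq\|c\|^2-2t\hat\gamma\|c\|+t^2L^2\leq\|c\|^2-t\hat\gamma\|c\|,
\]
and so \(\|c-tJu\|\leq\|c\|-t\hat\gamma/2\).
Lemma~\ref{lem:sigma} gives \(\sigma t/2\leq\tau\hat\gamma/4\).
If \(\tau\geq64L^2/\hat\gamma^2\), then also \(L\leq\tau\hat\gamma/8\), whence
\[
  \xi\geq q(0)-q(-tu)\geq t\left(\tfrac12\tau\hat\gamma-L-\tfrac12\sigma t\right)\geq\tfrac18t\tau\hat\gamma\geq\min(1,\|c\|).
\]
This contradicts the test on Line~\ref{line:steer}.
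The last claim is part of that test.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:low} hold.
Let \(\bar\tau\) bound the penalty parameter independently of \(\epsilon\); by Lemma~\ref{lem:tau}, such a bound exists if \(\epsilon_I>0\).
Then Algorithm~\ref{alg:main} stops at a point that satisfies~\eqref{eq:kkt} or~\eqref{eq:inf}.
The total number of inner iterations, evaluations and matrix factorizations is
\begin{enumerate}
  \item[(a)] \(\cO(\epsilon^{-2})\) in all cases;
  \item[(b)] \(\cO(\epsilon^{-3/2})\) if \(p=2\), and \(\cO(\epsilon^{-4/3})\) if \(p=3\), provided that Assumption~\ref{as:regular} holds.
\end{enumerate}
The constants depend only on \(L\), \(\Delta\), \(\bar\tau\) and, in (b), \(\gamma\).
\end{theorem}
\begin{proof}
At each iterate, Assumption~\ref{as:low} and \(\tau\geq\tau_1\) give \(\phi_\tau-\phi_{\rm low}\geq\frac12\tau\|c\|\).
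Consequently \(\phi_{2\tau}-\phi_{\rm low}\leq3(\phi_\tau-\phi_{\rm low})\).
The decreases achieved during outer iteration \(k\) thus add up to at most \(3^{k-1}\Delta\).
Since \(2^{k-1}\leq\bar\tau\), all decreases together add up to at most \(2\bar\tau^2\Delta\).
By Lemma~\ref{lem:decrease}, the weights of the successful iterations sum to at most \(2\bar\tau^2\Delta/\delta\).

Problem~\eqref{eq:sub} requires one evaluation and one singular value decomposition of \(J\), after which its scalar equation is explicit.
By Proposition~\ref{prop:step}(a) and \(j+1\leq2^j\), the cost of a successful iteration is therefore at most an absolute constant times its weight.

Every other iteration doubles \(\tau\), doubles \(\sigma\), halves \(r\), or stops.
These events occur at most \(\log_2\bar\tau\), \(\log_2(4L\bar\tau)\), \(\log_2(2/\epsilon)\) and \(1\) times, respectively.
Each costs at most a constant times \(1+\log(L/\epsilon)\).
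Up to an absolute factor, the total is at most
\[
  \bar\tau^2\Delta/\delta+\bigl(1+\log(L\bar\tau/\epsilon)\bigr)^2.
\]
The two values of \(\delta\) give (a), and (b) for \(\epsilon\leq\epsilon_0\).
For \(\epsilon>\epsilon_0\), (b) follows from (a).
\end{proof}

The exit~\eqref{eq:inf} cannot occur if \(\|J^Tc\|\geq\epsilon_I\|c\|\) at all iterates, and in particular if \(\epsilon_I=0\).
A small change in the stopping rule gives second-order points.

\begin{corollary}\label{cor:second}
Let the hypotheses of Theorem~\ref{thm:main}(b) hold with \(p=3\), and let \(\epsilon\leq\epsilon_0\).
Delete Line~\ref{line:kkt} of Algorithm~\ref{alg:main}, and treat an outcome (S) that violates~\eqref{eq:curv} as (F).
At a cost of \(\cO(\epsilon^{-4/3})\), the method then stops either with~\eqref{eq:inf}, or with a pair \((z,y)\) that satisfies~\eqref{eq:kkt} and
\[
  v^T\nabla^2\cL(z,y)v\geq-(2/\theta)\,\epsilon^{2/3}\|v\|^2\quad\text{for all } v\in\ker J(z).
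\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:step}(b), there is still no failure when \(r\leq\theta\epsilon^{1/3}\).
The proof of Lemma~\ref{lem:decrease}(b) does not use Line~\ref{line:kkt}, so the count is unchanged.
Finally, insert \(r>\theta\epsilon^{1/3}/2\) in~\eqref{eq:curv}.
\end{proof}

A curvature tolerance \(\epsilon_H\) thus costs \(\cO(\epsilon_H^{-2})\).

\section{Step Computation}\label{sec:step}

We first treat a scaled function of unconstrained variables.
We then reduce the general case to it by parametrizing the feasible set approximately.

\subsection{Unconstrained Case}

Let \(F\) be a \(\cC^2\) function on a Euclidean space with \(F(0)=0\), and put \(g\coloneqq\nabla F(0)\) and \(H\coloneqq\nabla^2F(0)\).
We call \(F\) \emph{nearly cubic} if, on the closed unit ball,
\begin{equation}\label{eq:cubic}
  F(u)=g^Tu+\tfrac12u^THu+\tfrac16\cT[u]^3+\omega(u),
\end{equation}
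where \(\cT\) is a symmetric trilinear form and \(\nabla^2\omega\) is \(1\)-Lipschitz.
Since \(\omega\) and its first two derivatives vanish at \(0\), we have \(|\omega(u)|\leq\|u\|^3/6\).
The form \(\cT\) may be arbitrarily large, and the algorithm has no access to it.

Algorithm~\ref{alg:core} either finds an approximately stationary point of \(F\) or lists at most six trial points.
It tests definiteness by Cholesky factorization.
If the factorization of a symmetric matrix \(M\) meets a nonpositive pivot, then \(M\) has a leading block \(\left(\begin{smallmatrix}M_1&b\\b^T&\beta\end{smallmatrix}\right)\) with \(M_1\succ0\) and \(\beta\leq b^TM_1^{-1}b\).
In that case \(v=(-M_1^{-1}b,1,0)\) satisfies \(v^TMv\leq0\), so no eigenvector is needed.

\begin{algorithm}[ht]
\caption{Step Computation -- Unconstrained Case. The level is the value of \(j\) on exit.}\label{alg:core}
\begin{algorithmic}[1]
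\State Set \(\eta\coloneqq2^{-9}\) and \(j\coloneqq0\).
\State\label{line:neg} If \(H+I\not\succ0\), find \(v\) with \(\|v\|=1\) and \(v^THv\leq-1\), and \textbf{return} the trial points \(\pm v\).
\State Set \(A\coloneqq A_0\coloneqq H+2I\), \(\lambda\coloneqq\|g\|_{A^{-1}}\) and \(u_0\coloneqq0\).
\State\label{line:large} If \(\lambda>\eta\), set \(a\coloneqq-A^{-1}g/\lambda\) and \textbf{return} the trial points \(\eta a\) and \(-a\).
\For{\(j=0,1,\dots\)}\Comment{Newton's method on \(F(u)+\|u\|^2\).}
  \State\label{line:stat} Set \(G_j\coloneqq\nabla F(u_j)+2u_j\). If \(\|G_j\|\leq1\), \textbf{return} \(u_j\) as stationary.
  \State\label{line:fail} Solve \(A_js_j=-G_j\). If \(\|s_j\|_A>4^{-j}\eta\), \textbf{return} failure.
  \State Set \(u_{j+1}\coloneqq u_j+s_j\), \(A_{j+1}\coloneqq\nabla^2F(u_{j+1})+2I\) and \(W_j\coloneqq A_{j+1}-A_j\).
  \If{one of \(2^{-j-3}A\pm W_j\) is not positive definite}
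    \State Find \(v\) with \(\|v\|_A=1\) and \(|v^TW_jv|\geq2^{-j-3}\), and set \(a\coloneqq s_j/\|s_j\|_A\).
    \State\label{line:odd} \textbf{return} the trial points \(\pm a\), \(\pm\frac12(a+v)\) and \(\pm\frac12(a-v)\).
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:level}
For any \(\cC^2\) function \(F\), Algorithm~\ref{alg:core} is well defined and stops at a level \(j\leq1+\log_{16}(\|H\|+2)\).
It uses at most \(j+2\) gradients and Hessians of \(F\) and \(3j+4\) factorizations.
\end{lemma}
\begin{proof}
If pass \(j\) of the loop is reached, then \(\pm W_i\prec2^{-i-3}A\) for all \(i<j\).
Summing gives
\begin{equation}\label{eq:equiv}
  \tfrac34A\preceq A_j\preceq\tfrac54A,
\end{equation}
so \(s_j\) exists.
If the pass goes beyond Line~\ref{line:fail}, then
\(1<\|A_js_j\|\leq\frac54\|A\|^{1/2}\|s_j\|_A\leq4^{-j}\|A\|^{1/2}\).
Hence \(16^j<\|H\|+2\), which bounds the level.
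The counts can be read from the algorithm.
\end{proof}

The following lemma is the source of the improved exponent.

\begin{lemma}\label{lem:core}
Let \(F\) be nearly cubic.
Then Algorithm~\ref{alg:core} does not fail, and all the points it returns lie in the unit ball.
A point \(u\) returned as stationary satisfies \(\|\nabla F(u)\|\leq2\) and \(\nabla^2F(u)\succeq-2I\).
If trial points are returned at level \(j\), one of them satisfies \(F(u)\leq-2^{j-20}\).
\end{lemma}
\begin{proof}
\emph{Exit on Line~\ref{line:neg}.}
The odd terms of~\eqref{eq:cubic} cancel in the average of \(F(v)\) and \(F(-v)\), which is therefore at most \(-\frac12+\frac16=-\frac13\).

Beyond that line, \(A\succ I\).
Thus \(\|u\|\leq\|u\|_A\) and \(\|u\|_{A^{-1}}\leq\|u\|\) for all \(u\), and
\begin{equation}\label{eq:upper}
  F(u)\leq g^Tu+\tfrac12\|u\|_A^2+\tfrac16\cT[u]^3+\tfrac16\|u\|_A^3\quad\text{if }\|u\|_A\leq1.
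\end{equation}
All remaining trial points have \(\|u\|_A\leq1\).

\emph{Exit on Line~\ref{line:large}.}
Here \(\|a\|_A=1\) and \(g^Ta=-\lambda<-\eta\).
We apply~\eqref{eq:upper} at the two trial points, with weights that eliminate \(\cT\):
\[
  F(\eta a)+\eta^3F(-a)\leq-\eta\lambda(1-\eta^2)+\tfrac12\eta^2+\tfrac56\eta^3\leq-\tfrac13\eta^2.
\]
The smaller of the two values of \(F\) is at most \(-\eta^2/(3+3\eta^3)\leq-\eta^2/4=-2^{-20}\).

\emph{No exit on Line~\ref{line:fail}.}
We have \(\|s_0\|_A=\lambda\leq\eta\).
Every \(u_j\) that is formed satisfies \(\|u_j\|\leq\sum_i4^{-i}\eta<\frac12\).
Hence, by~\eqref{eq:cubic},
\begin{equation}\label{eq:hessdiff}
  \bigl\|\nabla^2F(u_j+ts_j)-\nabla^2F(u_j)-t\,\cT[s_j]\bigr\|\leq t\|s_j\|\quad(0\leq t\leq1).
\end{equation}
In particular \(\|W_j-\cT[s_j]\|\leq\|s_j\|\).
Since \(A_js_j=-G_j\),
\[
  G_{j+1}=\int_0^1\bigl(\nabla^2F(u_j+ts_j)-\nabla^2F(u_j)\bigr)s_j\,dt,
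\]
and~\eqref{eq:hessdiff} yields \(\|G_{j+1}-\frac12W_js_j\|\leq\|s_j\|^2\).
If pass \(j+1\) is reached, then \(\|A^{-1/2}W_jA^{-1/2}\|\leq\frac18\).
With~\eqref{eq:equiv}, we obtain
\[
  \|s_{j+1}\|_A\leq\tfrac43\|G_{j+1}\|_{A^{-1}}\leq\tfrac43\left(\tfrac1{16}+\eta\right)\|s_j\|_A\leq\tfrac14\|s_j\|_A.
\]
By induction, \(\|s_j\|_A\leq4^{-j}\eta\) for each step computed.

\emph{Exit on Line~\ref{line:stat}.}
We have \(\|\nabla F(u_j)\|\leq1+2\|u_j\|\leq2\), and \(\nabla^2F(u_j)=A_j-2I\succeq-2I\) by~\eqref{eq:equiv}.

\emph{Exit on Line~\ref{line:odd}.}
Note that \(s_j\neq0\) because \(G_j\neq0\).
From \(\|W_j-\cT[s_j]\|\leq\|s_j\|_A\) and \(\|v\|\leq1\),
\[
  |\cT[a,v,v]|\geq\frac{2^{-j-3}}{\|s_j\|_A}-1\geq2^{j+6}-1\geq63\cdot2^j.
\]
Symmetry of \(\cT\) gives the identity
\[
  3\,\cT[a,v,v]=4\,\cT\bigl[\tfrac12(a+v)\bigr]^3+4\,\cT\bigl[\tfrac12(a-v)\bigr]^3-\cT[a]^3.
\]
One of the three values \(\cT[\cdot]^3\) on the right thus has modulus at least \(21\cdot2^j\).
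Both signs are tried, so some trial point \(u\) has \(\cT[u]^3\leq-21\cdot2^j\).
As \(g^Tu\leq\lambda\leq\eta\),~\eqref{eq:upper} gives
\(F(u)\leq\eta+\frac12-\frac72\,2^j+\frac16\leq-2^j\).
\end{proof}

\subsection{General Case}

Fix an iterate \(x\) and a radius \(r\).
Let the diagonal matrix \(\Sigma\) hold the singular values of \(J=J(x)\) that are at least \(\sqrt r\).
Let the columns of \(U\) and \(V\) be the corresponding left and right singular vectors, and complete \(V\) to an orthogonal matrix \((V\ Z)\).
Any of these blocks may be empty.
With \(B\coloneqq V\Sigma^{-1}U^T\) and \(P\coloneqq VV^T\), we have
\begin{equation}\label{eq:svd}
  BJ=P,\qquad JB=UU^T,\qquad\|(I-UU^T)J\|\leq\sqrt r,\qquad\|B\|\leq1/\sqrt r.
\end{equation}
Define
\[
  h(z)\coloneqq B\bigl(c(z)-c(x)\bigr),\qquad\Gamma(z)\coloneqq z-h(z),\qquad R(w)\coloneqq\Gamma\bigl(\Gamma(x+Zw)\bigr).
\]
The point \(R(w)\) results from a tangential move followed by two second-order corrections, and \(R(0)=x\).
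At \(z=R(w)\), we estimate the multipliers from the square system
\begin{equation}\label{eq:mult}
  V^T\bigl(\nabla f(z)+J(z)^TU\hat y\bigr)=0,\qquad y\coloneqq U\hat y.
\end{equation}

\begin{algorithm}[ht]
\caption{Step Computation -- General Case.}\label{alg:tangent}
\begin{algorithmic}[1]
\Require \(x\), \(r\), \(\tau\), \(\epsilon\) and \(E\) from Algorithm~\ref{alg:main}.
\State Apply Algorithm~\ref{alg:core} to \(F(u)\coloneqq\dfrac{4}{\epsilon r}\bigl(f(R(ru))-f(x)\bigr)\), and let \(j\) be its level.
\State If it returns \(u\) as stationary, set \(z\coloneqq R(ru)\). If~\eqref{eq:mult} is nonsingular and \((z,y)\) satisfies~\eqref{eq:kkt}, \textbf{return} (S).
\State If it returns a trial point \(u\) for which \(z\coloneqq R(ru)\) satisfies \(\phi_\tau(z)\leq\phi_\tau(x)-2^jE\), \textbf{return} (D).
\State In all other cases, \textbf{return} (F).
\end{algorithmic}
\end{algorithm}

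\begin{lemma}\label{lem:chart}
Let Assumptions~\ref{as:smooth} and~\ref{as:regular} hold with \(p\in\{2,3\}\).
There are \(r_0,C>0\), depending only on \(L\) and \(\gamma\), with the following property.
If \(\|c(x)\|\leq r\leq r_0\), then for \(\|w\|\leq r\) and \(z=R(w)\):
\begin{enumerate}
  \item[(i)] \(D^p(f\circ R)\) is \(C\)-Lipschitz on the ball \(\|w\|\leq r\);
  \item[(ii)] \(\|c(z)\|\leq2\|c(x)\|+Cr^{p+1}\);
  \item[(iii)] system~\eqref{eq:mult} is nonsingular, and \(\|\nabla\cL(z,y)\|\leq\|\nabla(f\circ R)(w)\|+Cr^p\);
  \item[(iv)] if \(\nabla^2(f\circ R)(w)\succeq-\beta I\) with \(\beta\geq0\), then \(v^T\nabla^2\cL(z,y)v\geq-\beta-Cr^{p-1}\) for all unit \(v\in\ker J(z)\).
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, \(C\) denotes constants that depend only on \(L\) and \(\gamma\), and \(r_0\) is reduced finitely many times.

By Proposition~\ref{prop:eb}, \(J\) is within \(2Lr/\gamma\) of a matrix whose nonzero singular values are at least \(\gamma\).
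For small \(r_0\), each singular value of \(J\) is therefore either below \(\sqrt r\) or at least \(\gamma/2\).
Hence \(\|\Sigma^{-1}\|=\|B\|\leq2/\gamma\), and \(D^ih\) is \((2L/\gamma)\)-Lipschitz on the unit ball around \(x\) for \(i=0,\dots,p\).

(i) The map \(\Gamma\) fixes \(x\) and is \(C\)-Lipschitz on that ball.
The points \(x+Zw\), \(\Gamma(x+Zw)\) and \(z\) thus lie within \(Cr\leq1/4\) of \(x\).
By the chain rule, the derivatives of orders \(0,\dots,p\) of \(R\), \(f\circ R\) and \(h\circ R\) are \(C\)-Lipschitz on \(\|w\|\leq r\).
This proves (i).

We next estimate \(h\circ R\).
Since \(Dh(x)=P\) and \(PZ=0\), we have \(\|h(x+Zw)\|\leq C\|w\|^2\).
Since \(Ph=h\), for \(z'\) near \(x\),
\[
  h(\Gamma(z'))=\Bigl(P-\int_0^1Dh\bigl(z'-th(z')\bigr)\,dt\Bigr)h(z'),
\]
and so \(\|h(\Gamma(z'))\|\leq C\|z'-x\|\,\|h(z')\|\).
Applying this twice gives \(\|h(R(w))\|\leq C\|w\|^4\).
As \(p\leq3\), the derivatives of \(h\circ R\) up to order \(p\) vanish at \(0\).
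Because its \(p\)th derivative is \(C\)-Lipschitz,
\begin{equation}\label{eq:flat}
  \|D^i(h\circ R)(w)\|\leq Cr^{p+1-i}\quad(i=0,1,2).
\end{equation}

(ii) We have \(\|c(z)\|\leq Cr\), so Proposition~\ref{prop:eb} gives a feasible \(\bar z\) with \(\|z-\bar z\|\leq2\|c(z)\|/\gamma\leq Cr\).
Then \(c(z)=\bar J(z-\bar z)\), where the mean \(\bar J\) of the Jacobian on \([\bar z,z]\) satisfies \(\|\bar J-J\|\leq Cr\).
By~\eqref{eq:svd},
\[
  \|(I-UU^T)c(z)\|\leq(\sqrt r+Cr)\,\frac{2}{\gamma}\|c(z)\|\leq\tfrac12\|c(z)\|.
\]
It follows that \(\|c(z)\|\leq2\|UU^Tc(z)\|\).
Now use \(UU^Tc(z)=UU^Tc(x)+Jh(z)\) and~\eqref{eq:flat}.

(iii) The matrix \(V^TJ(z)^TU\) is within \(Cr\) of \(\Sigma\).
It is therefore nonsingular, and \(\|y\|\leq C\).
Hold this \(y\) fixed.
Since \(y=UU^Ty\), we have the identity
\begin{equation}\label{eq:lag}
  \cL(R(\cdot),y)=f\circ R+(J^Ty)^T(h\circ R)+y^Tc(x).
\end{equation}
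Let \(\varrho\coloneqq\nabla\cL(z,y)\), so that \(V^T\varrho=0\).
The map \(w\mapsto R(w)-x-Zw\) takes its values in the range of \(V\).
Writing \(R'\coloneqq DR(w)\), we deduce that
\begin{equation}\label{eq:orth}
  Z^TR'=I,\qquad R'^T\varrho=Z^T\varrho,\qquad\varrho^TD^2R(w)=0.
\end{equation}
The gradient at \(w\) of the left side of~\eqref{eq:lag} thus has norm \(\|Z^T\varrho\|=\|\varrho\|\).
Then (iii) follows from~\eqref{eq:flat}.

(iv) Differentiating~\eqref{eq:lag} twice and using~\eqref{eq:flat} and~\eqref{eq:orth}, we find
\[
  R'^T\nabla^2\cL(z,y)R'\succeq-(\beta+Cr^{p-1})I.
\]
Let \(v\in\ker J(z)\) be a unit vector and put \(b\coloneqq v-R'Z^Tv\).
Then \(Z^Tb=0\), so \(Pb=b\) and \(\|Dh(z)b\|\geq(1-Cr)\|b\|\geq\|b\|/2\).
On the other hand, \(Dh(z)v=0\), so \(Dh(z)b=-D(h\circ R)(w)Z^Tv\).
By~\eqref{eq:flat}, \(\|b\|\leq Cr^p\).
The claim follows because \(v=R'Z^Tv+b\), \(\|Z^Tv\|\leq1\) and \(\|\nabla^2\cL(z,y)\|\leq C\).
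\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
(a) Given \(w\), set \(z_0\coloneqq x+Zw\) and \(Z_0\coloneqq Z\).
For \(i=0,1\), set \(z_{i+1}\coloneqq\Gamma(z_i)\) and \(Z_{i+1}\coloneqq(I-BJ(z_i))Z_i\).
Let \(y_1\coloneqq-B^T\nabla f(z_2)\) and \(y_0\coloneqq-B^T(\nabla f(z_2)+J(z_1)^Ty_1)\).
The chain rule gives \(\nabla(f\circ R)(w)=Z_2^T\nabla f(z_2)\) and
\[
  \nabla^2(f\circ R)(w)=Z_2^T\nabla^2\cL(z_2,0)Z_2+\sum_{i=0}^1Z_i^T\bigl(\nabla^2\cL(z_i,y_i)-\nabla^2\cL(z_i,0)\bigr)Z_i.
\]
A value, gradient and Hessian of \(F\) thus cost a fixed number of evaluations.
At \(w=0\), we have \(z_i=x\), \(Z_i=Z\) and \(y_0=0\).
Hence
\[
  H=(4r/\epsilon)\,Z^T\nabla^2\cL(x,-B^T\nabla f)Z,\qquad\|H\|\leq(4r/\epsilon)(L+L^2/\sqrt r)\leq8L^2/\epsilon.
\]
Part (a) now follows from Lemma~\ref{lem:level}.

(b) A call is made only when \(\|c(x)\|\leq E/\tau\leq r\).
With \(r_0\) and \(C\) from Lemma~\ref{lem:chart}, choose \(0<\theta\leq\min(1,r_0)\) such that \(C\bar\tau\theta^2\leq2^{-24}\).
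If \(r\leq\theta\epsilon^{1/p}\), then the lemma applies, and
\begin{equation}\label{eq:small}
  C\bar\tau r^p\leq2^{-24}\epsilon,\qquad C\bar\tau r^{p+1}\leq E.
\end{equation}

We claim that \(F\) is nearly cubic.
If \(p=2\), take \(\cT=0\): by (i), \(\nabla^2F\) is Lipschitz on the unit ball with constant \(4Cr^2/\epsilon\leq1\).
If \(p=3\), take \(\cT=D^3F(0)\): by (i), \(\|D^3F(u)-\cT\|\leq4Cr^3/\epsilon\leq1\) on that ball.
Thus Lemma~\ref{lem:core} applies.

Suppose that trial points are returned.
One of them has \(F(u)\leq-2^{j-20}\), which means \(f(z)\leq f(x)-4\cdot2^jE\) for \(z=R(ru)\).
By (ii) and~\eqref{eq:small},
\[
  \phi_\tau(z)-\phi_\tau(x)\leq-4\cdot2^jE+\tau\|c(x)\|+C\tau r^{p+1}\leq-4\cdot2^jE+2E\leq-2^jE.
\]
The outcome is (D).

Suppose instead that \(u\) is returned as stationary.
At \(w=ru\), we have \(\|\nabla(f\circ R)(w)\|\leq\epsilon/2\) and \(\nabla^2(f\circ R)(w)\succeq-\frac{\epsilon}{2r}I\).
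By~\eqref{eq:small}, part (ii) gives \(\|c(z)\|\leq3E\leq\epsilon\), part (iii) gives \(\|\nabla\cL(z,y)\|\leq\epsilon\), and part (iv) gives~\eqref{eq:curv}.
The outcome is (S).
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

For \(p\leq3\), our exponents agree with the unconstrained lower bounds \((p+1)/p\) of \cite{CDHS20}.
Those bounds leave room for further gains when \(p\geq4\).
We now show that deterministic methods limited to second derivatives cannot realize any.
We use the resisting-oracle argument of \cite{CDHS20}, with a chain of terms that are quartic polynomials near the origin.
Shrinking the features of such a chain does not inflate its higher derivatives.

\begin{theorem}\label{thm:lower}
There are absolute constants \(L_2,L_3,\dots\) with the following property.
Let \(\epsilon>0\) be such that \(N\coloneqq\lfloor(2\epsilon)^{-4/3}/109\rfloor\geq1\).
Let \(n=2N+1\) and \(c(x)=e_n^Tx\), where \(e_n\) is the last coordinate vector.
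Consider any deterministic method that chooses each evaluation point from the values, gradients and Hessians of \(f\) at the previous ones.
There is \(f\in\cC^\infty(\R^n)\), independent of the last coordinate, with
\[
  f(0)=0,\qquad f\geq-1,\qquad\|D^if\|\leq L_i\ \text{ on }\R^n\text{ for all }i\geq2,
\]
such that none of the first \(N\) evaluation points satisfies~\eqref{eq:kkt} for any \(y\).
\end{theorem}
\begin{proof}
Fix a nondecreasing \(\chi\in\cC^\infty(\R)\) that equals the identity on \([-1,1]\) and is constant on \((-\infty,-2]\) and on \([2,\infty)\).
Let \(\rho\coloneqq(2\epsilon)^{1/3}\leq1\).
For \(t\in\R^N\), put \(\zeta_0\coloneqq\rho\), \(\zeta_k\coloneqq\chi(t_k)\) for \(1\leq k\leq N\), and \(\zeta_{N+1}\coloneqq0\).
Define
\[
  \psi(t)\coloneqq\sum_{k=1}^N\psi_k(t),\qquad\psi_k(t)\coloneqq\tfrac14\zeta_k^4-\rho\zeta_k^3-\rho\zeta_{k-1}^2\zeta_k.
\]

\emph{Derivatives.}
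Each \(\psi_k\) depends on \(t_{k-1}\) and \(t_k\) only, and its partial derivatives of order \(i\) are bounded by an absolute constant \(C_i\).
For \(i\geq2\) and a unit vector \(s\), with \(s_0\coloneqq0\),
\[
  |D^i\psi(t)[s,\dots,s]|\leq C_i\sum_k(|s_{k-1}|+|s_k|)^i\leq2^iC_i\sum_k|s_k|^i\leq2^iC_i.
\]
By polarization, \(\|D^i\psi\|\) is bounded by a constant \(L_i\) that depends only on \(i\).

\emph{Values.}
Clearly \(\psi(0)=0\).
Young's inequality gives \(\zeta_{k-1}^2|\zeta_k|\leq\frac23|\zeta_{k-1}|^3+\frac13|\zeta_k|^3\).
The minimum of \(\frac14\zeta^4-2\rho|\zeta|^3\) is \(-108\rho^4\).
Hence \(\psi\geq-\frac23\rho^4-108N\rho^4\geq-1\).

\emph{Gradient.}
Suppose that \(t_N=0\).
Let \(k\in\{1,\dots,N\}\) be the largest index with \(|\zeta_{k-1}|\geq\rho\).
Then \(|\zeta_k|<\rho\) and \(|\zeta_{k+1}|<\rho\), and in particular \(\chi'(t_k)=1\).
Therefore
\begin{align*}
  -\partial_k\psi(t)&=-\zeta_k^3+3\rho\zeta_k^2+\rho\zeta_{k-1}^2+2\rho\zeta_k\zeta_{k+1}\\
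  &\geq\rho\left(\zeta_{k-1}^2+2\zeta_k^2+2\zeta_k\zeta_{k+1}\right)
  \geq\rho\left(\zeta_{k-1}^2-\tfrac12\zeta_{k+1}^2\right)>\tfrac12\rho^3=\epsilon.
\end{align*}

\emph{Choice of \(f\).}
We take \(f(x)\coloneqq\psi(v_1^Tx,\dots,v_N^Tx)\), with unit vectors \(v_l\) chosen as the method runs.
Once it has selected its \(l\)th point \(x^l\), choose \(v_l\) orthogonal to \(e_n\), to \(v_1,\dots,v_{l-1}\) and to \(x^1,\dots,x^l\).
This is possible because \(2l<n\).
Whatever the later choices, \(\zeta_k\) vanishes at \(x^l\) for all \(k\geq l\).
For \(k>l\), each monomial of \(\psi_k\) then has at least three vanishing factors, so it contributes nothing to \(f\), \(\nabla f\) or \(\nabla^2f\) at \(x^l\).
The answer at \(x^l\) is thus determined by \(v_1,\dots,v_l\), and the construction is consistent.

Finally, \(v_N^Tx^l=0\) for all \(l\leq N\), and \(\nabla f\) is orthogonal to \(e_n\).
Hence \(\|\nabla f(x^l)+ye_n\|\geq\|\nabla f(x^l)\|>\epsilon\) for every \(y\).
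\end{proof}

These problems satisfy the hypotheses of Theorem~\ref{thm:main}(b) with absolute constants.
Indeed, from \(x_0=0\) and \(\tau_1=1\), Algorithm~\ref{alg:main} stays feasible, never changes \(\tau\), and keeps \(f\leq0\).
On that level set, \(\|\nabla f\|^2\leq2L_2(f+1)\leq2L_2\).
We may therefore take \(\gamma=\Delta=\bar\tau=1\) and an absolute \(L\).
For the Euclidean test~\eqref{eq:kkt}, the optimal complexity of deterministic second-order methods is thus \(\Theta(\epsilon^{-4/3})\) for every order of smoothness \(p\geq3\).

\section{Conclusion}

On sufficiently smooth problems with regular constraints, Hessians of the Lagrangian and matrix factorizations are enough to bring the complexity of the exact penalty method down to \(\cO(\epsilon^{-4/3})\).
No deterministic method with the same information has a better dimension-free exponent.

Our results are theoretical.
The constants were chosen to simplify the proofs, the step uses a singular value decomposition, and we have run no numerical experiments.
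A large-scale implementation would need a sparse version of Algorithm~\ref{alg:tangent}.
We have not determined the optimal exponent when the penalty parameter is bounded but~\eqref{eq:regular} fails, nor whether randomization can beat \(4/3\) when \(p\geq4\).

\end{document}
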